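\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[a4paper,margin=1.2in]{geometry}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Balanced Clusterings in Linear Time by Merging Two Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In balanced clustering, the size of every cluster must lie between two given bounds. For a constant number $k$ of clusters, Ding obtained linear or nearly linear time algorithms giving a $4$-approximation for balanced $k$-center, and constant and $(1+\epsilon)$-approximations for balanced $k$-median and $k$-means. We give a short proof of all these guarantees. A single exchange lemma yields an exactly optimal balanced partition for given centers, in linear time and for all three objectives. It replaces the spatial partitions, flow algorithms and rounding procedures of the original proof. The running times also lose the $n\log n$ term and all dependence on the spread of the input. The only algorithms used without proof are linear-time selection and a bi-criteria approximation for unconstrained clustering.
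\end{abstract}

\section{Introduction}

In ordinary clustering the centers determine the clusters, since each point goes to the closest one. This fails when cluster sizes are restricted, as they are when a data set is divided among machines that should carry comparable loads. Forming the clusters then becomes an optimization problem of its own. We study the following problems.

\begin{definition}
Let $P$ consist of $n$ points in $\mathbb{R}^d$, and let $k,L,U$ be positive integers with $kL\le n\le kU$ and $U\le n$. A partition $P_1,\dots,P_k$ of $P$ is \emph{balanced} if $L\le |P_j|\le U$ for all $j$. We seek a balanced partition and centers $c_1,\dots,c_k\in\mathbb{R}^d$ minimizing
\begin{itemize}
\item $\max_j\max_{p\in P_j}\|p-c_j\|$ \quad ($k$-BCenter), or
\item $\sum_j\sum_{p\in P_j}\|p-c_j\|^z$ \quad ($k$-BMedian if $z=1$, $k$-BMeans if $z=2$).
\end{itemize}
The minimum is denoted by $\OPT$, and a $c$-approximation is a solution of cost at most $c\cdot\OPT$. In the \emph{Metric} versions, $P$ is a finite metric space, $\|p-q\|$ denotes its distance, which takes $O(D)$ time to obtain, and the centers are points of $P$.
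\end{definition}

\begin{remark}
Centers may coincide and need not belong to their own clusters. This is also the case for the algorithms of~\cite{Ding}, although the metric definition there is written with $c_j\in P_j$. Operations on real numbers take unit time.
\end{remark}

\subsection{Related Work and Main Result}

Ding and Xu~\cite{DX} and Bhattacharya, Jaiswal and Kumar~\cite{BJK} approximate constrained clustering problems by listing candidate $k$-tuples of centers and solving a flow problem for each. Ding~\cite{Ding} made the second step fast for balanced clustering. His main result is the middle column of the following table, where $k$ is constant, $\Delta$ is the ratio of the largest to the smallest distance in $P$, and $\tilde O$ hides logarithmic factors.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l|l}
Problem and ratio & Time in \cite[Theorems 3--5]{Ding} & Time here\\ \hline
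$k$-BCenter, $4$ & $O(n(\log n+d))$ & $O(nd)$\\
$k$-BMedian/$k$-BMeans, $O(1)$ & $O(nd+\tilde O(\log^{3k}\Delta))$ & $O(nd)$\\
$k$-BMedian, $1+\epsilon$ & $2^{\tilde O(k/\epsilon^{O(1)})}(nd+\tilde O(\log^{3k}\Delta))$ & $2^{\tilde O(k/\epsilon)}nd$\\
$k$-BMeans, $1+\epsilon$ & $2^{\tilde O(k/\epsilon)}(nd+\tilde O(\log^{3k}\Delta))$ & $2^{\tilde O(k/\epsilon)}nd$
\end{tabular}
\end{center}

In both columns, the first row is deterministic, the others hold with constant probability, and the first two extend to metrics with $D$ in place of $d$.

Ding's proof groups the points by the cells of an arrangement of balls, solves a flow problem on the cells, and rounds the solution. The rounding can be skipped by appealing to integrality of flows. One is still left with two different arrangements, algorithms for maximum flow and min cost flow, a search over radii, and an analysis of the discretization error and of the spread. Among later works, Goyal and Jaiswal~\cite{GJ} reach ratio $2$ for Metric $k$-BCenter with a time bound at least quadratic in $n$. Bandyapadhyay, Fomin and Simonov~\cite{BFS} treat size constraints in nearly linear time through coresets and flows.

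There is also an older literature on transportation problems with few destinations. Linear-time algorithms follow from the prune-and-search method of Megiddo~\cite{Meg}, Dyer~\cite{Dyer} and Zemel~\cite{Zem}. See in particular Numata and Tokuyama~\cite{NT} and Matsui~\cite{Mat}, and also Tokuyama and Nakano~\cite{TN}. Theorem~\ref{thm-quota} below should therefore be regarded as known, and Algorithm~\ref{alg-quota} follows the prune-and-search pattern: take a median, solve a problem of lower dimension, and discard part of the input. What we supply is a direct justification by one exchange along an alternating trail. It uses no duality, multidimensional search or general position assumption.

\medskip
\noindent\textbf{Main result.} We prove the last column of the table, which implies the middle one. The idea is to merge two clusters, solve the smaller problem, and let each point of the merged cluster return to the side it prefers. One side is then full without any point that prefers the other side, and Lemma~\ref{lem-exchange} shows that it will never need such points. A suitable shift of the costs makes this rule discard a constant fraction of all possibilities. We also prove the lemmas that produce the candidate centers, so nothing from~\cite{Ding,DX,BJK} or from the theory of flows is assumed.

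Section~\ref{sec-partition} computes the partition for given centers, and Section~\ref{sec-alg} chooses the centers.

\section{Computing an Optimal Balanced Partition}
\label{sec-partition}

We first treat exactly prescribed sizes, and then reduce the three clustering objectives to that case.

\subsection{Assignment with Exact Quotas}

A \emph{quota problem} is a bipartite graph between a set of items and $K$ labels, with a real cost $w(p,j)$ on each edge and an integer quota $q_j\ge0$ on each label. A \emph{map} $\sigma$ sends every item to an adjacent label and costs $w(\sigma)=\sum_p w(p,\sigma(p))$. It is an \emph{assignment} if every label $j$ receives exactly $q_j$ items. We assume that an assignment exists, and look for a cheapest one.

Fix two labels $a$ and $b$. Call a map \emph{loose} if every other label receives exactly its quota, so that $a$ and $b$ together receive $q_a+q_b$ items. Finding a cheapest loose map is a quota problem with $K-1$ labels: \emph{merge} $a$ and $b$ into one label of quota $q_a+q_b$, and keep the cheaper of any two parallel edges.

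\begin{lemma}
\label{lem-exchange}
Let $\sigma$ be a cheapest loose map, and suppose that it sends at least $q_b$ items to $b$. Call an edge $(p,b)$ \emph{spare} if $\sigma(p)\neq b$ and $p$ has an edge to $a$ with $w(p,a)\le w(p,b)$. Then some cheapest assignment uses no spare edge.
\end{lemma}
\begin{proof}
Among the cheapest assignments, let $\tau$ agree with $\sigma$ on the most items. Suppose that it uses a spare edge $(p,b)$. Move $p$ to $a$ and call the resulting map $\tau'$. This does not raise the cost and loses no agreement with $\sigma$.

For each item $x$ with $\tau'(x)\ne\sigma(x)$, draw an arc from the label $\tau'(x)$ to the label $\sigma(x)$. Label $a$ receives $q_a+1$ items under $\tau'$ and at most $q_a$ under $\sigma$, so more arcs leave it than enter it. At each label other than $a$ and $b$, equally many arcs leave and enter. Hence, walking from $a$ along unused arcs for as long as possible, we end at $b$.

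Exchange the values of $\tau'$ and $\sigma$ on the items of this walk. Then $\tau'$ becomes an assignment $\tau''$, because $a$ loses one item, $b$ gains one, and the other counts do not change. Likewise $\sigma$ becomes a loose map $\sigma'$. We have
\[
w(\tau'')+w(\sigma')=w(\tau')+w(\sigma)\qquad\text{and}\qquad w(\sigma')\ge w(\sigma),
\]
so $w(\tau'')\le w(\tau')\le w(\tau)$. But $\tau''$ agrees with $\sigma$ on more items than $\tau$ does, a contradiction. \qed
\end{proof}

Adding a number $t$ to the costs of all edges at $b$ adds $tq_b$ to the cost of every assignment, so it does not change the cheapest ones. Algorithm~\ref{alg-quota} chooses $t$ so that half of the common neighbors of $a$ and $b$ prefer each label. Many edges are then spare, whichever label turns out to be full.

\begin{algorithm}[ht]
\caption{Cheapest assignment}
\label{alg-quota}
\textbf{Input:} a quota problem with $K$ labels. Repeat the following round.
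\begin{enumerate}
\item Assign each item that has only one edge, remove it, and decrease the quota of its label by one. Stop if no item remains.
\item Choose the two labels $a,b$ with the largest set $Q$ of common neighbors. Select a median $p_0$ of $Q$ in the order of increasing $w(p,a)-w(p,b)$, with ties broken by index. Let $Q_a$ consist of $p_0$ and the items before it, and $Q_b$ of $p_0$ and the items after it. For this round only, add $w(p_0,a)-w(p_0,b)$ to the costs of all edges at $b$.
\item Solve recursively the problem with $a$ and $b$ merged. Return each item $p\ne p_0$ on the merged label to $a$ if $p\in Q_a$, to $b$ if $p\in Q_b$, and to its only neighbor in $\{a,b\}$ otherwise.
\item One of the two labels now holds at least its quota; by symmetry, say $b$. If $p_0$ is on the merged label, return it to $a$. Call the resulting map $\sigma$, and delete the edges $(p,b)$ for all $p\in Q_a$.
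\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm-quota}
Algorithm~\ref{alg-quota} solves a quota problem with $K$ labels and $N\ge1$ edges in $K^{O(K)}N$ time.
\end{theorem}
\begin{proof}
We use induction on $K$. For $K=1$, Step~1 solves the problem.

Step~3 returns at least $q_a+q_b-1$ items to $a$ and $b$, so one of them does reach its quota. With the shifted costs, $w(p,a)\le w(p,b)$ on $Q_a$ and $w(p,b)\le w(p,a)$ on $Q_b$. Thus $\sigma$ is a cheapest loose map. It sends no item of $Q_a$ to $b$, so all deleted edges are spare, and a cheapest assignment survives the round by Lemma~\ref{lem-exchange}.

Suppose that $m$ edges remain after Step~1. An item of degree $g\ge2$ is a common neighbor of $\binom g2\ge g/2$ pairs of labels. Hence $|Q|\ge m/K^2$, and Step~4 deletes at least $|Q|/2\ge m/(2K^2)$ edges. The edge counts at the starts of the rounds therefore sum to at most $2K^2N$. An element of any given rank can be selected with linearly many comparisons and other operations~\cite{BFPRT}. So the total time is at most $t_KN$, where $t_1=O(1)$ and $t_K\le 2K^2\big(t_{K-1}+O(K^2)\big)$. This gives $t_K=K^{O(K)}$. \qed
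\end{proof}

\subsection{Balanced Partition for the Three Objectives}

\begin{theorem}
\label{thm-partition}
Given the distances from $P$ to centers $c_1,\dots,c_k$, an optimal balanced partition for these centers can be computed in $k^{O(k)}n$ time, for each of the three objectives.
\end{theorem}
\begin{proof}
Give cluster $j$ two labels: $j$ with quota $L$, and $j'$ with quota $U-L$. Join every $p\in P$ to both at cost $f(\|p-c_j\|)$, for a function $f$ chosen below. Add $kU-n$ dummy items, joined at cost $0$ to the primed labels only. In any assignment, the points on $j$ and $j'$ form a cluster of size between $L$ and $U$. Every balanced partition arises in this way: put $L$ points of $P_j$ on $j$, and the others, with $U-|P_j|$ dummies, on $j'$. There are $O(k^2n)$ edges, so Theorem~\ref{thm-quota} with $f(r)=r^z$ settles $k$-BMedian and $k$-BMeans.

For $k$-BCenter take $f(r)=X^r$. For all large $X$, any two of the given distances $r<r'$ satisfy $nX^r<X^{r'}$, so a cheapest assignment minimizes the largest distance used. We run the algorithm with $X$ kept as a symbol. A cost passed to a recursive call is a signed sum of at most three current costs, so each comparison asks for the sign of a signed sum of $O(3^{2k})$ powers of $X$. For large $X$ this is the sign of the leading coefficient after equal powers are collected, or zero if they all cancel. The time grows by a factor $2^{O(k)}$. \qed
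\end{proof}

\section{The Clustering Algorithms}
\label{sec-alg}

Each algorithm below lists some $k$-tuples of centers, applies Theorem~\ref{thm-partition} to each, and returns the best solution. Fix an optimal balanced partition $C_1,\dots,C_k$ with centers $o_1,\dots,o_k$. It suffices that one listed tuple be good for this particular partition.

The lists are built from a small set $S\subseteq P$, and $\delta(p)$ denotes the distance from $p$ to $S$. The first two algorithms list all of $S^k$, as in~\cite{DX,Ding}. One standard estimate covers both.

\begin{lemma}
\label{lem-triangle}
Some $(c_1,\dots,c_k)\in S^k$ satisfies $\|p-c_j\|\le 2\|p-o_j\|+\delta(p)$ for all $j$ and all $p\in C_j$.
\end{lemma}
\begin{proof}
Let $c_j$ be a point of $S$ nearest to $o_j$. Then $\|o_j-c_j\|\le\|o_j-p\|+\delta(p)$. Now add $\|p-o_j\|$. \qed
\end{proof}

\subsection{A $4$-Approximation for $k$-BCenter}

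\begin{theorem}
\label{thm-center}
For constant $k$, a $4$-approximation of $k$-BCenter can be computed deterministically in $O(nd)$ time.
\end{theorem}
\begin{proof}
Following Gonzalez~\cite{Gon}, start with any point of $P$ and, $k-1$ times, add a point farthest from those already chosen. This gives $S$, and all distances from $P$ to its points, in $O(knd)$ time. Let $\rho=\max_p\delta(p)$. If $\rho>0$, then $S$ and a point attaining $\rho$ are $k+1$ points at pairwise distance at least $\rho$. Two of them lie in the same $C_j$, so $\rho\le2\,\OPT$. By Lemma~\ref{lem-triangle}, some tuple of $S^k$ has cost at most $4\,\OPT$. Trying all tuples takes $k^{O(k)}n$ time. \qed
\end{proof}

\subsection{$O(1)$-Approximations for $k$-BMedian and $k$-BMeans}

From now on $z\in\{1,2\}$ and $\Phi=\sum_{p\in P}\delta(p)^z$. As in~\cite{Ding}, we obtain $S$ from the following result, which concerns clustering without size constraints.

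\begin{lemma}[Chen~\cite{Chen}; see also Wei~\cite{Wei}]
\label{lem-bicriteria}
There are an absolute constant $\lambda$ and a randomized algorithm with the following property, in Euclidean or metric space. Using $O(kn)$ distance evaluations and other operations, it finds $S\subseteq P$ with $|S|=O(k)$ such that, with probability at least $1/2$, $\Phi$ is at most $\lambda$ times the optimal ordinary $k$-median ($z=1$) or $k$-means ($z=2$) cost.
\end{lemma}

In that event $\Phi\le\lambda\,\OPT$, since size constraints can only raise the optimum.

\begin{theorem}
\label{thm-constant}
For constant $k$, a $(2+\lambda)$-approximation of $k$-BMedian and an $(8+2\lambda)$-approximation of $k$-BMeans can be computed in $O(nd)$ time, with probability at least $1/2$.
\end{theorem}
\begin{proof}
Try the $k^{O(k)}$ tuples of $S^k$. For $z=1$, sum the inequality of Lemma~\ref{lem-triangle} over $P$. For $z=2$, first square it and use $(2x+y)^2\le8x^2+2y^2$. \qed
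\end{proof}

So far we have used no property of the distances beyond the metric axioms.

\begin{corollary}
Theorems~\ref{thm-center} and~\ref{thm-constant} hold for the Metric versions, with running time $O(nD)$.
\end{corollary}

\subsection{$(1+\epsilon)$-Approximations for $k$-BMedian and $k$-BMeans}

Ding takes his candidate tuples from~\cite{BJK} as a black box. Applying Theorem~\ref{thm-partition} to the same tuples already proves his remaining bounds. The next two lemmas remove this black box as well. Let $0<\epsilon\le1$ and $M=\lceil1/\epsilon\rceil$.

The first lemma concerns a single cluster. For $z=2$ it is due to Inaba, Katoh and Imai~\cite{IKI}. For $z=1$ we apply the same averaging, often called Maurey's empirical method, with a smoothed form of Weiszfeld's weights~\cite{Weisz}.

\begin{lemma}
\label{lem-one}
Let $C\subset\mathbb{R}^d$ be finite and nonempty, and let $V=\min_x\sum_{p\in C}\|p-x\|^z$. There is a distribution $\pi$ on $C$, with $\pi(p)\le 2/(\epsilon|C|)$ for all $p$, such that the mean $x$ of $M$ independent samples from $\pi$ satisfies $\mathbb{E}\sum_{p\in C}\|p-x\|^z\le(1+2\epsilon)V$.
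\end{lemma}
\begin{proof}
For any $\pi$, let $o$ be its mean. Then
\begin{equation}
\label{eq-variance}
\mathbb{E}\|p-x\|^2=\|p-o\|^2+v,\qquad\text{where } v=\frac1M\sum_{y\in C}\pi(y)\|y-o\|^2 .
\end{equation}
If $z=2$, the uniform distribution thus gives expected cost $(1+1/M)V$. It also works if $V=0$.

Let $z=1$ and $\eta=\epsilon V/|C|>0$. Choose $o$ to minimize $F=\sum_p r_p$, where $r_p=\sqrt{\|p-o\|^2+\eta^2}$. Then $F\le(1+\epsilon)V$. Put $W=\sum_p1/r_p$ and $\pi(p)=1/(Wr_p)$. The gradient $\sum_p(o-p)/r_p$ vanishes, so $o$ is the mean of $\pi$. By Cauchy--Schwarz, $W\ge|C|^2/F\ge|C|^2/(2V)$, and hence $\pi(p)\le1/(W\eta)\le2/(\epsilon|C|)$. Finally $v\le F/(MW)$, so (\ref{eq-variance}) gives
\[
\mathbb{E}\sum_p\|p-x\|\le\sum_p\sqrt{r_p^2+v}\le\sum_p\Big(r_p+\frac{v}{2r_p}\Big)\le\Big(1+\frac1{2M}\Big)F\le(1+2\epsilon)V .
\]
\qed
\end{proof}

We cannot sample from the unknown clusters. Following~\cite{BJK}, and more closely Goyal, Jaiswal and Kumar~\cite{GJK}, we reach the points far from $S$ by distance sampling and let $S$ stand in for the others. Let $\nu$ be the equal mixture of the uniform distribution on $S$ and the distribution $\delta(p)^z/\Phi$ on $P$. (If $\Phi=0$, let $\nu$ be uniform on $S$.) A \emph{trial} draws $k$ groups of $M$ points, all independently from $\nu$, and takes $c_j$ to be the mean of group $j$.

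\begin{lemma}
\label{lem-trial}
Suppose that $\Phi\le\lambda\,\OPT$, and let $\gamma=\min\{\epsilon^3/(4k),\,1/(2|S|)\}$. With probability at least $\gamma^{kM}/2$, a trial gives $\sum_j\sum_{p\in C_j}\|p-c_j\|^z\le(1+O(\epsilon))\OPT$.
\end{lemma}
\begin{proof}
Consider an ideal experiment in which group $j$ is drawn from the distribution $\pi_j$ that Lemma~\ref{lem-one} provides for $C_j$. The cost of the group means is always at least $\OPT$ and has expectation at most $(1+2\epsilon)\OPT$. By Markov's inequality, it is at most $(1+4\epsilon)\OPT$ with probability at least $1/2$.

Put $\theta_j=\epsilon\,(\Phi/(k|C_j|))^{1/z}$, and replace each point $y$ of group $j$ having $\delta(y)\le\theta_j$ by a nearest point of $S$. The $j$-th mean moves by at most $\theta_j$. By the triangle inequality in $\ell_z$, the $z$-th root of the cost grows by at most $(\sum_j|C_j|\theta_j^z)^{1/z}=\epsilon\Phi^{1/z}$. So the cost is still at most $(1+O(\epsilon))\OPT$ with probability at least $1/2$.

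Let $\pi'_j$ be the distribution of a point of group $j$ after replacement. We claim that $\nu(y)\ge\gamma\pi'_j(y)$ for all $y$. For $y\in S$ this holds because $\nu(y)\ge1/(2|S|)$. If $y\notin S$ and $\pi'_j(y)>0$, then $\delta(y)>\theta_j$ and $\pi'_j(y)=\pi_j(y)\le2/(\epsilon|C_j|)$, so
\[
\nu(y)\ge\frac{\theta_j^z}{2\Phi}=\frac{\epsilon^z}{2k|C_j|}\ge\gamma\pi'_j(y).
\]
By independence, every sequence of $kM$ points is at least $\gamma^{kM}$ times as likely in a trial as in the ideal experiment after replacement. \qed
\end{proof}

\begin{theorem}
A $(1+\epsilon)$-approximation of $k$-BMedian or $k$-BMeans can be computed in $2^{\tilde O(k/\epsilon)}nd$ time, with constant probability.
\end{theorem}
\begin{proof}
Compute $S$ by Lemma~\ref{lem-bicriteria}, and run $\lceil2\gamma^{-kM}\rceil=(2k/\epsilon)^{O(k/\epsilon)}$ independent trials. By Lemma~\ref{lem-trial}, with probability at least $(1-1/e)/2$ some trial gives a $(1+O(\epsilon))$-approximation. Each trial, with its application of Theorem~\ref{thm-partition}, takes $O(kMnd)+k^{O(k)}n$ time. It remains to divide $\epsilon$ by an absolute constant. \qed
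\end{proof}

\end{document}
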